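# Optimality of Data Sketching among Interactive Vertical Federated Protocols: Gaussian Estimation under a Per-Variable Information Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), sites hold different variables measured on the same $n$ subjects. Halverson, Guha, Bernard and Guhaniyogi let each site release an $m$-row sketch, measure privacy by mutual information, and obtain a rate in which $m$ replaces $n$. We ask whether any protocol can do better at the same level of privacy.

We consider Gaussian data with covariance eigenvalues in $[1/\kappa,\kappa]$. Protocols use public shared randomness and leak at most $m$ nats per variable, where linear combinations within a site also count as variables. For two covariance matrices that agree within sites, we prove that the Kullback–Leibler divergence between the transcript laws is at most that of $O_\kappa(m)$ pooled observations. The bound does not depend on the numbers of sites, variables, subjects or rounds. Consequently, in *every* such model with known within-site covariances, a Frobenius accuracy attained by any protocol is matched within a factor of three by one noisy sketch with $O_\kappa(m)$ rows, provided there are that many subjects.

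We also treat regression of $Q$ responses on $P$ features held at other sites, with a coefficient matrix of bounded operator norm, rank $R$ and $s$ nonzero rows, and unknown well-conditioned design and error covariances. The minimax risk is of order $\Psi/m$ for $\Psi\le m\le n$, where $\Psi=R(s+Q)+s\log(eP/s)$. The proofs use optimal transport to change the dependence between sites without changing the joint law of any one site's data and the transcript.

## 1 Introduction

Federated learning lets institutions analyze their data jointly without pooling them. In the horizontal setting the sites hold independent subjects, and each site can estimate the model alone. In vertical federated learning (VFL) the sites hold different variables on the same subjects, and the parameters of interest describe dependence that no site observes. A leading example is the multivariate regression
$$
\mathbf Y=\mathbf X\mathbf C+\mathbf E,\qquad \mathbf X\in\mathbb R^{n\times P},\quad \mathbf Y\in\mathbb R^{n\times Q}, \tag{1}
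$$
where $\mathbf C$ has rank at most $R$ and at most $s$ nonzero rows.

Halverson et al. (2026) fit (1) to sketches. Each site multiplies its data by a common $m\times n$ matrix and sends the product to a server. Following Zhou, Lafferty and Wasserman (2009), they take the privacy criterion to be a mutual information of order $m/n$ per data entry, which is order $m$ per variable. They obtain the fractional posterior contraction rate $(QR+Rs\log P)/m$, and interpret the replacement of $n$ by $m$ as the cost of privacy.

That interpretation needs a lower bound over all protocols, and the competitors are strong. A site can inspect all $n$ subjects and point to the most extreme ones. Other sites can examine those subjects, reply, and continue for many rounds. With $D$ variables the transcript may carry $mD$ nats, and the sites could try to direct all of this information toward one parameter.

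Existing lower bounds concern two parties or particular models. For two parties with one variable each, Hadar et al. (2019) bound the divergence between correlations $\rho$ and $0$ by $\rho^2$ times the information cost of an interactive protocol. Merging many sites into two parties charges each party for the budget of its whole group, and so loses the dimension. Rahmani, Yassaee and Aref (2025) determine, up to logarithms, the communication needed for unstructured covariance estimation in one round, and treat two-agent interaction under a total budget. Tan and Han (2026) study sparse cross-covariances with two agents and one round. Chen and Zhang (2026) determine the total communication needed for full-sample accuracy in sparse regression when every site knows the response. Auddy, Cai and Chakraborty (2026) study two-server regression under differential privacy.

### 1.1 Our Proposal and Contributions

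We compare protocols with pooled samples directly, before choosing a model. All results are for Gaussian data.

Our main result is a data processing inequality for VFL (Theorem 3.5). Let $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/\kappa,\kappa]$ and agree within sites. If a protocol leaks at most $m$ nats per variable in the sense of (B1) below, then its transcript laws satisfy
$$
\mathrm{KL}(\mathsf P_\Sigma,\mathsf P_{\Sigma'})\le c(\kappa)\,m\;\mathrm{KL}\big(N(0,\Sigma),N(0,\Sigma')\big). \tag{2}
$$
Neither matrix needs to be close to the other or to independence.

It follows that a noisy sketch is optimal, up to constants, for Frobenius estimation over every set of such matrices (Theorem 3.6). No sparsity, rank, convexity or symmetry is assumed. For these models, the problem of finding the best interactive protocol reduces to finding the classical sample complexity.

We then determine the minimax rate for (1), with no logarithmic gap, when features and responses are held at different sites (Theorem 3.8). That theorem also covers budgets averaged over a site, which is the form used by Halverson et al. Under such a budget the sketch is optimal among one-round protocols. If $Q$ is bounded, interaction can improve on it by at most a factor of order $\log(eP/s)$.

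Three points about scope should be noted. First, shared randomness is known to the server. Our information bounds do not cover leakage measured without conditioning on a secret key, although the resulting bounds on communicated bits do. Second, our sketch includes noise, because a noiseless sketch of continuous data has infinite mutual information with the data once the sketching matrix is known. Third, the results are statistical, and we do not claim that the estimators are fast to compute.

Section 2 defines protocols, leakage and the sketch. Section 3 states the results, Section 4 concludes, and the Appendix contains the proofs.

## 2 Vertical Federated Learning under an Information Budget

Let $Z=[Z_1:\cdots:Z_K]\in\mathbb R^{n\times D}$ have independent $N(0,\Sigma)$ rows, with $\Sigma\succ0$. Site $k$ holds $Z_k\in\mathbb R^{n\times d_k}$, and $d=\max_k d_k$.

A *protocol* starts with public randomness $U_0$, independent of $Z$, and produces finitely many messages $U_1,U_2,\dots$ in standard Borel spaces. Site $k(t)$ draws $U_t$ from a Markov kernel that depends on $Z_{k(t)}$ and on $U_{<t}=(U_0,\dots,U_{t-1})$. Empty messages are allowed, so adaptive speaking orders are covered. The server sees the transcript $U=(U_0,U_1,\dots)$, whose law is $\mathsf P_\Sigma$. In a *one-round* protocol, each site $k$ sends one message, drawn using only $(Z_k,U_0)$.

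For a subspace $V\subseteq\mathbb R^{d_k}$ with orthogonal projection $p_V$, define the *leakage*
$$
L_\Sigma(V)=\sum_{t:\,k(t)=k} I\big(Z_k;U_t\mid U_{<t},\,Z_kp_{V^\perp}\big)\ \le\ I\big(Z_k;U\mid Z_kp_{V^\perp}\big). \tag{3}
$$
The inequality is the chain rule. Since (3) charges a site only for its own messages, our lower bounds also hold when the constraint is placed on the right-hand side.

The chain rule also gives $L_\Sigma(V)\le L_\Sigma(\mathbb R^{d_k})\le I(Z_k;U)$. A site that sends $b$ bits on average in a prefix-free code has $L_\Sigma(\mathbb R^{d_k})\le b\log 2$. We only consider protocols with $L_\Sigma(\mathbb R^{d_k})<\infty$ for every $k$. A budget of $m>0$ nats per variable can be read in three ways.

- **(B1)** $L_\Sigma(V)\le m\dim V$ for every subspace $V$ of every site. We call such a protocol *$m$-private at $\Sigma$*.
- **(B2)** $L_\Sigma(V)\le m$ whenever $V$ is a coordinate axis.
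- **(B3)** $L_\Sigma(\mathbb R^{d_k})\le md_k$ for every site.

Condition (B1) implies the other two, and (B3) implies (B1) with $md$ in place of $m$. All three coincide when each site holds one variable.

### 2.1 Step 1: Noisy Sketch Construction at Each Site

Let $\Phi\in\mathbb R^{N\times n}$, $N\le n$, be public and independent of $Z$, with orthonormal rows. An orthonormalized Gaussian matrix is one choice. Site $k$ sends $S_k=\Phi Z_k+\eta_k$, where $\eta_k$ has independent, privately drawn $N(0,1)$ entries. The rows of $S=[S_1:\cdots:S_K]$ are then independent $N(0,\Sigma+I)$ vectors.

### 2.2 Step 2: Inference at the Central Server

The server forms $\widehat S=S^\top S/N-I$.

For a bounded model $\Theta$ and an accuracy $\varepsilon>0$, let $\mathcal N$ be a maximal subset of $\Theta$ with pairwise Frobenius distances greater than $2\varepsilon$. Let $\widetilde\Sigma$ minimize $\|\Gamma-\widehat S\|_F$ over $\Gamma\in\mathcal N$. Let $\Pi(\cdot\mid S)$ be the ordinary posterior under the uniform prior on $\mathcal N$.

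For model (1), take $Z=[\mathbf X:\mathbf Y]$. Let $\widehat{\mathbf C}$ minimize
$$
\operatorname{tr}(\mathbf C^\top\widehat S_{XX}\mathbf C)-2\operatorname{tr}(\mathbf C^\top\widehat S_{XY}) \tag{4}
$$
over the coefficient matrices allowed by Assumption 3 below. This is the noise-corrected criterion of Loh and Wainwright (2012).

## 3 Theoretical Guarantees

### 3.1 Motivation and Overview

Given the data, the log-likelihood of a transcript is a sum of terms, each involving one site. Its expectation is therefore unchanged if we alter the dependence between sites while preserving the law of each pair $(Z_k,U)$.

We first make the sites independent by conditioning on a common Gaussian component. This adapts the common-randomness shift of Hadar et al. (2019). We then write each site's conditional law as the image of a standard Gaussian under a Brenier map, and feed correlated Gaussians into these maps. Applying separate transport maps to Gaussian inputs is a known route to entropy inequalities (Barthe, 1998; Rioul, 2017). Here, the cost of the operation is quadratic in the change of covariance and linear in the leakage.

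### 3.2 Notations and Framework

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms. Blocks of a $D\times D$ matrix are indexed by sites. The block-diagonal part of $\Delta$ is $\Delta^{\rm loc}$, and $\Delta^{\rm cr}=\Delta-\Delta^{\rm loc}$. The law of $n$ independent $N(0,\Gamma)$ rows is $\gamma_\Gamma$, and $\gamma$ is a standard Gaussian law of any dimension. The *Brenier map* onto $\nu$ is the almost everywhere unique gradient of a convex function that pushes $\gamma$ forward to $\nu$. Logarithms are natural.

### 3.3 Assumptions

**Assumption 1 (Conditioning).** The covariance matrices have eigenvalues in $[1/\kappa,\kappa]$, where $\kappa\ge1$.

**Assumption 2 (Cross-site model).** All matrices in $\Theta$ have the same diagonal blocks.

**Assumption 3 (Regression class).** In (1), $\mathbf X$ and $\mathbf E$ are independent, with independent $N(0,\Sigma_X)$ and $N(0,\Sigma_E)$ rows. Both covariances are unknown, with eigenvalues in $[1/2,2]$. The matrix $\mathbf C$ satisfies $\|\mathbf C\|_2\le1$ and has rank at most $R$ and at most $s$ nonzero rows, where $1\le R\le\min(s,Q)$ and $s\le P$. No site holds both a feature and a response.

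### 3.4 Main Results

We begin with the privacy of the sketch and two facts about Gaussian space.

**Lemma 3.1 (Leakage of the sketch).** *If $\Sigma\preceq\kappa I$, the $N$-row sketch satisfies $I(Z_k;U\mid Z_kp_{V^\perp})\le\frac N2\log(1+\kappa)\dim V$ for all $k$ and $V$.*

**Lemma 3.2 (Directional transport inequality).** *Let $\mathrm{KL}(\nu,\gamma)<\infty$, let $T$ be the Brenier map onto $\nu$, and let $G\sim\gamma$. Split the coordinates orthogonally as $x=(x',x'')$, and let $\nu''$ be the law of $x''$ under $\nu$. Then*
$$
\mathbb E|T(G)'-G'|^2\le2\{\mathrm{KL}(\nu,\gamma)-\mathrm{KL}(\nu'',\gamma)\}.
$$

When $x'=x$ this is the inequality of Talagrand (1996). Our proof extends the argument of Cordero-Erausquin (2002).

**Lemma 3.3 (Covariance of gradient fields).** *Let $G,\tilde G$ be jointly Gaussian standard vectors with $\mathbb E\,G\tilde G^\top=\mathcal H$. Let $F,\tilde F\in L^2(\gamma)$ be mean-zero gradients of locally Lipschitz functions. For every matrix $\mathcal J$,*
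$$
\big|\mathbb E\,F(G)^\top\mathcal J\tilde F(\tilde G)\big|\le\big(\mathbb E|\mathcal J^\top F(G)|^2\big)^{1/2}\big(\mathbb E|\mathcal H\tilde F(\tilde G)|^2\big)^{1/2}.
$$

The first theorem treats perturbations that are small in operator norm. It shows that one matrix, controlled by the leakage, bounds the divergence in all such directions.

**Theorem 3.4 (Local inequality).** *Fix a protocol and $\Sigma\succeq\lambda I$, where $\lambda>0$. There is a positive semidefinite matrix $M=\operatorname{diag}(M_1,\dots,M_K)$ such that $\operatorname{tr}(p_VM_k)\le2L_\Sigma(V)$ for all $k$ and $V\subseteq\mathbb R^{d_k}$, and*
$$
\mathrm{KL}(\mathsf P_\Sigma,\mathsf P_{\Sigma+\Delta})\le\frac{\operatorname{tr}(\Delta^2M)}{\lambda(\lambda-\|\Delta\|_2)}
$$
*for all symmetric $\Delta$ with $\Delta^{\rm loc}=0$ and $\|\Delta\|_2<\lambda$. For a one-round protocol and fixed $\lambda$, $M$ depends on $\Sigma$ only through $\Sigma^{\rm loc}$.*

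**Theorem 3.5 (Data processing inequality for VFL).** *Let $\Sigma$ and $\Sigma'$ satisfy Assumption 1, and put $\Delta=\Sigma'-\Sigma$. Every protocol that is $m$-private at $\Sigma$ satisfies*
$$
\mathrm{KL}(\mathsf P_\Sigma,\mathsf P_{\Sigma'})\le A_\kappa\big\{m\|\Delta^{\rm cr}\|_F^2+n\|\Delta^{\rm loc}\|_F^2\big\},\qquad A_\kappa=20^{\lceil16\kappa^2\rceil}.
$$

Under Assumption 1, the divergence of one observation is comparable to $\|\Delta\|_F^2$, with constants depending on $\kappa$. Hence the case $\Delta^{\rm loc}=0$ gives (2).

**Theorem 3.6 (Optimality of the sketch in every cross-site model).** *There are constants $c_1,c_2,c_3>0$, depending only on $\kappa$, with the following property. Let $\Theta$ be any set satisfying Assumptions 1 and 2. Suppose that some protocol is $m$-private at every $\Sigma\in\Theta$, and that some estimator $\widehat\Sigma(U)$ satisfies*
$$
\inf_{\Sigma\in\Theta}\mathsf P_\Sigma\big(\|\widehat\Sigma-\Sigma\|_F\le\varepsilon\big)\ge3/4. \tag{5}
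$$
*Then, for $c_1m\le N\le n$ and every $\Sigma\in\Theta$, the $N$-row sketch satisfies*
$$
\mathbb P_\Sigma\big(\|\widetilde\Sigma-\Sigma\|_F>3\varepsilon\big)\le2^{-c_2N/m},\qquad
\mathbb E_\Sigma\,\Pi\big(\Gamma:\|\Gamma-\Sigma\|_F>c_3\varepsilon\mid S\big)\le2^{-c_2N/m}.
$$

Let $m^*(\varepsilon)$ be the infimum of the budgets (B1) under which (5) can be achieved for some $n$. Let $n^*(\varepsilon)$ be the least number of pooled observations that achieve the same guarantee with no constraint.

**Corollary 3.7 (Leakage complexity and sample complexity).** *Under Assumptions 1 and 2, there is a constant $c$ depending only on $\kappa$ such that*
$$
n^*(3\varepsilon)\le c\,m^*(\varepsilon)+1\qquad\text{and}\qquad m^*(3\varepsilon)\le c\,n^*(\varepsilon).
$$

**Theorem 3.8 (Sparse reduced-rank regression).** *Let Assumption 3 hold, put $\Psi=R(s+Q)+s\log(eP/s)$, and let $m$ be an integer with $\Psi\le m\le n$. Consider the minimax risk for $\mathbf C$ under squared Frobenius loss, with the budget imposed throughout the class. Up to absolute constants, the following hold.*

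*(a) Among all protocols satisfying (B1), or among all satisfying (B2), the risk is $\Psi/m$.*

*(b) Among one-round protocols satisfying (B3), the risk is $\Psi/m$.*

*(c) Among all protocols satisfying (B3), the risk lies between $\Psi/(md)+s/(mQ)$ and $\Psi/m$.*

*In each case, the $m$-row sketch with estimator (4) meets the budget and attains the upper bound.*

**Remark.** The rate $\Psi/n$ is the known rate for pooled data (She, 2017; see also Bunea, She and Wegkamp, 2012). For bounded $Q$, as assumed in the theory of Halverson et al., our lower bounds need only diagonal $\Sigma_E$, with constants then depending on $Q$.

**Remark.** Theorem 3.6 fails without Assumption 2, since a site can report a local variance to accuracy $n^{-1/2}$ with $O(\log n)$ bits. Under (B3) the theorem holds with $md$ in place of $m$, and the factor $d$ is necessary. Indeed, if two sites hold $d$ variables each and only their first variables are correlated, they can spend their whole budgets on those variables.

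**Remark.** The equivalence does not extend to composite testing. Take $Q=1$, $\Sigma_X=I$, unit response variance, one variable per site and $n\ge mP$. Test $\mathbf C=0$ against $\mathbf C\in\{\pm\rho\}^P$, where $\rho^2=c/(mP)$, $c$ is large and $m\ge16c$. A public coin selects one feature, its site sends an $mP$-row sketch, and the response site returns the one-bit result of a correlation test. This protocol is $m$-private and has small error.

For $N$ pooled rows and uniform signs, the second moment of the likelihood ratio is $\mathbb E(1-\mathbf C^\top\mathbf C')^{-N}$, where $\mathbf C'$ is an independent copy of $\mathbf C$. It tends to $1$ when $N=o(m\sqrt P)$, so pooled testing needs order $m\sqrt P$ rows.

## 4 Conclusion

In well-conditioned Gaussian models with known within-site covariances, $m$ nats per variable are worth order $m$ pooled subjects for Frobenius estimation. This holds for any number of sites and any amount of interaction, and one noisy sketch attains the bound. The same conclusion holds for sparse reduced-rank regression under Assumption 3. In these settings, the replacement of $n$ by $m$ found by Halverson et al. is forced by the information budget.

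We have not determined the best dependence on $\kappa$ in Theorem 3.5. The exact rate in Theorem 3.8(c) for large sites also remains open.

## Appendix. Theoretical Guarantees: Proofs

### Proof of Lemma 3.1

Condition on $\Phi$ and complete it to an orthogonal matrix. The rotated rows of $Z$ are independent $N(0,\Sigma)$ vectors, and the sketch observes the first $N$ of them with noise.

Let $z$ be one such row. Given $z_kp_{V^\perp}$, it has a covariance $\Gamma\preceq\kappa I$ whose $V$-block is nonsingular. Observing $z$ plus standard noise changes this covariance to $\Gamma(I+\Gamma)^{-1}\succeq\Gamma/(1+\kappa)$. The conditional entropy of $z_kp_V$ therefore falls by at most $\frac12\log(1+\kappa)\dim V$. Sum over the $N$ rows. $\blacksquare$

### Proof of Lemma 3.2

Let $f$ and $f''$ be the densities of $\nu$ and $\nu''$, and let $\varphi$ denote standard Gaussian densities. We use the following facts (McCann, 1997; Villani, 2003, Chapters 2 and 4). The map $T$ is injective off a null set. Its convex potential has an Alexandrov Hessian $A\succ0$ almost everywhere, and $f(T)\det A=\varphi$ almost everywhere. Let $A'$ and $A''$ be the diagonal blocks of $A$.

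**Step 1:** For almost every $x'$, the map $x''\mapsto T(x',x'')''$ is the gradient of a convex function whose Alexandrov Hessian is $A''\succ0$ almost everywhere. It is injective on the set where this holds, because equal gradients at two points force the function to be affine between them. The area formula gives $\int f''(T'')\det A''\,dx''\le1$. Hence
$$
\Upsilon=f''(T(G)'')\det A''(G)/\varphi(G'')\qquad\text{satisfies}\qquad\mathbb E\Upsilon\le1 .
$$

**Step 2:** Use Fischer's inequality $\det A\le\det A'\det A''$ and $\log y\le y-1$. At the point $G$,
$$
\begin{aligned}
\log\frac{f(T)}{f''(T'')\varphi(T')}&=\frac{|T'|^2-|G'|^2}{2}-\log\frac{\det A}{\det A''}-\log\Upsilon\\
&\ge\frac{|T'|^2-|G'|^2}{2}-\operatorname{tr}(A'-I)-(\Upsilon-1).
\end{aligned}
$$
The left side has expectation $\mathrm{KL}(\nu,\gamma)-\mathrm{KL}(\nu'',\gamma)$.

The matrix $A$ is the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure. Also $T\in L^2(\gamma)$, since $\mathrm{KL}(\nu,\gamma)<\infty$. Integration by parts therefore gives $\mathbb E\operatorname{tr}(A'-I)\le\mathbb E\langle G',T'-G'\rangle$. The right side thus has expectation at least $\frac12\mathbb E|T'-G'|^2$. $\blacksquare$

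### Proof of Lemma 3.3

Let $\mathrm{He}_r=(-1)^r\nabla^r\varphi/\varphi$ be the Hermite tensors. Put $a_r=\mathbb E[F(G)\otimes\mathrm{He}_r(G)]/\sqrt{r!}$, and define $b_r$ from $\tilde F$ in the same way.

Write $F=\nabla\chi$. The Poincaré inequality gives $\chi\in L^2(\gamma)$, and integration by parts gives $a_r=\mathbb E[\chi\,\mathrm{He}_{r+1}]/\sqrt{r!}$. Thus $a_r$ is symmetric in all $r+1$ indices, and so is $b_r$. Since $a_0=0$, Mehler's formula gives
$$
\mathbb E\,F(G)^\top\mathcal J\tilde F(\tilde G)=\sum_{r\ge1}\big\langle(\mathcal J^\top\otimes I^{\otimes r})a_r,\ (I\otimes\mathcal H^{\otimes r})b_r\big\rangle .
$$
Since $\|\mathcal H\|_2\le1$ and $b_r$ is symmetric,
$$
|(I\otimes\mathcal H^{\otimes r})b_r|\le|(I\otimes\mathcal H\otimes I^{\otimes(r-1)})b_r|=|(\mathcal H\otimes I^{\otimes r})b_r| .
$$
The Cauchy–Schwarz inequality and Parseval's identity complete the proof. $\blacksquare$

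### Proof of Theorems 3.4 and 3.5

Fix the protocol and $\Sigma$, and write $L=L_\Sigma$. Steps 1–5 are common to both theorems.

**Step 1: Admissible laws.** Let $\mathsf J_\Gamma$ be the law of $(Z,U)$ when $Z\sim\gamma_\Gamma$. Call a law $\mathsf Q$ *admissible* if, for every $k$, the pair $(Z_k,U)$ has the same law under $\mathsf Q$ as under $\mathsf J_\Sigma$. Define
$$
u(\Gamma)=\inf\{\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma):\mathsf Q\text{ admissible}\}.
$$
Then $u(\Sigma)=0$, and $\mathrm{KL}(\mathsf P_\Sigma,\mathsf P_\Gamma)\le u(\Gamma)$ by data processing.

Choose subspaces $\mathbf V=(V_1,\dots,V_K)$, one at each site. Form a second protocol by replacing the kernel of each message $U_t$ of site $k$ with the conditional law of $U_t$ given $(Z_kp_{V_k^\perp},U_{<t})$ under $\mathsf J_\Sigma$. Let $\mathsf J_\Gamma^{\mathbf V}$ be the resulting joint law when $Z\sim\gamma_\Gamma$.

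Since the leakage is finite, each original kernel is absolutely continuous with respect to its replacement, $\mathsf J_\Sigma$-almost surely. The same holds $\mathsf J_\Gamma$-almost surely, because $\gamma_\Gamma$ and $\gamma_\Sigma$ are equivalent. Grouping the log-densities by site gives
$$
\log\frac{d\mathsf J_\Gamma}{d\mathsf J^{\mathbf V}_\Gamma}=\sum_k\ell_k(Z_k,U).
$$
Here $\ell_k$ does not depend on $\Gamma$, and it is $\mathsf J_\Sigma$-integrable with mean $L(V_k)$. Every admissible $\mathsf Q$ therefore satisfies
$$
\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma^{\mathbf V})=\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma)+\sum_kL(V_k). \tag{S1}
$$
When $V_k=\mathbb R^{d_k}$ for all $k$, we have $\mathsf J_\Gamma^{\mathbf V}=\gamma_\Gamma\otimes\mathsf P_\Sigma$.

**Step 2: Removing a common component.** Fix $\Gamma\succeq\lambda I$. Throughout, $H$ is symmetric with $H^{\rm loc}=0$ and $h=\|H\|_2<1$. Take independent $W\sim\gamma_{\Gamma-\lambda I}$ and $\Xi\sim\gamma_{I+H}$, and run the protocol on $Z=W+\sqrt\lambda\,\Xi$. Let $\mathsf R_H$ be the law of $(W,\Xi,U)$. Under it, $(Z,U)$ has law $\mathsf J_{\Gamma+\lambda H}$.

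Define $\mathsf R_H^{\mathbf V}$ in the same way from the second protocol. The log-density is unchanged, so (S1) also holds with $\mathsf R_H$ and $\mathsf R_H^{\mathbf V}$, for admissible laws of $(W,\Xi,U)$.

Take an admissible $\mathsf Q$ with $a=\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma)<\infty$. Extend it by drawing $W$ from its conditional law given $Z$ under $\mathsf R_0$. Then $\mathrm{KL}(\mathsf Q,\mathsf R_0)=a$. Put $\omega=(W,U)$. Let $\nu^\omega$ be the conditional law of $\Xi$ given $\omega$ under $\mathsf Q$, with site marginals $\nu_k^\omega$.

Suppose that $\mathsf Q'$ keeps the law of $\omega$ and replaces $\nu^\omega$ by another coupling $\pi^\omega$ of these marginals. Then $\mathsf Q'$ is admissible. By (S1) with full subspaces and the chain rule,
$$
\mathrm{KL}(\mathsf Q',\mathsf R_H)=c_0+\mathbb E\,\mathrm{KL}(\pi^\omega,\gamma_{I+H}), \tag{S2}
$$
where $c_0$ depends on neither $H$ nor the coupling. Taking $\mathsf Q'=\mathsf Q$ and $H=0$ shows that $c_0$ and $\mathbb E\,\mathrm{KL}(\nu^\omega,\gamma)$ are finite.

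Let $\mathsf Q_0$ use the product coupling. Since $\sum_k\mathrm{KL}(\nu_k^\omega,\gamma)\le\mathrm{KL}(\nu^\omega,\gamma)$, (S2) gives $\mathrm{KL}(\mathsf Q_0,\mathsf R_0)\le a$.

**Step 3: The matrix $M$.** Let $T_k$ be the Brenier map onto $\nu_k^\omega$. It has a version that is jointly measurable in $\omega$ and its argument (Fontbona, Guérin and Méléard, 2010). For $G_k\sim\gamma$ independent of $\omega$, define
$$
F_k=T_k(G_k)-G_k\in\mathbb R^{n\times d_k},\qquad M_k=\mathbb E\,F_k^\top F_k,\qquad\mu_k=\mathbb E[F_k\mid\omega].
$$
Put $\mu=[\mu_1:\cdots:\mu_K]$ and $B=\mathbb E\,\mu^\top\mu\succeq0$. The matrix $\bar M=M-B^{\rm loc}$ is positive semidefinite, with blocks $\mathbb E\,\bar F_k^\top\bar F_k$, where $\bar F_k=F_k-\mu_k$.

Under $\mathsf R_0^{\mathbf V}$, the components $\Xi_kp_{V_k}$ are standard Gaussian on their subspaces. They are independent of $\omega$ and of the components $\Xi_kp_{V_k^\perp}$, since the second protocol never reads them. The chain rule therefore gives
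$$
\mathrm{KL}(\mathsf Q_0,\mathsf R_0^{\mathbf V})\ge\sum_k\mathbb E\big\{\mathrm{KL}(\nu_k^\omega,\gamma)-\mathrm{KL}((\nu_k^\omega)'',\gamma)\big\},
$$
where the double prime refers to the $V_k^\perp$ component. Lemma 3.2 and (S1) now yield
$$
\sum_k\operatorname{tr}(p_{V_k}M_k)\le2a+2\sum_kL(V_k). \tag{S3}
$$
In particular, $M$ and $B$ are finite.

**Step 4: Correlating the sites.** Let $G\sim\gamma_{I+H}$ be independent of $\omega$. Each block $G_k$ is standard Gaussian, so $T(G)=[T_1(G_1):\cdots:T_K(G_K)]$ couples the laws $\nu_k^\omega$. Call the resulting admissible law $\mathsf Q_H$, and write $T(G)=G+F$.

Put $J=I-(I+H)^{-1}$. Then
$$
q(x):=\log\frac{d\gamma_{I+H}}{d\gamma}(x)=\text{const}+\tfrac12\operatorname{tr}(xJx^\top).
$$
Since $T$ is injective off a null set, the conditional law of $T(G)$ has log-density $q\circ T^{-1}$ with respect to $\bigotimes_k\nu_k^\omega$. Its divergence from $\gamma_{I+H}$ is thus
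$$
\sum_k\mathrm{KL}(\nu_k^\omega,\gamma)+\mathbb E[q(G)-q(G+F)\mid\omega].
$$
The row cross-covariance of $G_k$ and $(GJ)_k$ is $((I+H)J)_{kk}=H_{kk}=0$. These two blocks are therefore independent, and $\mathbb E\langle(GJ)_k,F_k\rangle=0$. Hence (S2) gives
$$
0\le u(\Gamma+\lambda H)\le\mathrm{KL}(\mathsf Q_H,\mathsf R_H)=\mathrm{KL}(\mathsf Q_0,\mathsf R_0)-\tfrac12\mathbb E\operatorname{tr}(FJF^\top). \tag{S4}
$$

**Step 5: Bounding the quadratic term.** We have
$$
\mathbb E\operatorname{tr}(FJF^\top)=\operatorname{tr}(JB)+\operatorname{tr}(J\bar M)+\sum_{k\ne l}\mathbb E\operatorname{tr}(\bar F_kJ_{kl}\bar F_l^\top).
$$
Since $J=H-H^2(I+H)^{-1}\succeq H-H^2/(1-h)$ and $\operatorname{tr}(H\bar M)=0$,
$$
\operatorname{tr}(JB)+\operatorname{tr}(J\bar M)\ge\operatorname{tr}(HB)-\frac{\operatorname{tr}(H^2B)+\operatorname{tr}(H^2\bar M)}{1-h}.
$$
Given $\omega$, each $\bar F_k$ is a mean-zero gradient field. Apply Lemma 3.3 with $\mathcal J=I_n\otimes J_{kl}$ and $\mathcal H=I_n\otimes H_{kl}$, and then the Cauchy–Schwarz inequality over $\omega$, $k$ and $l$. The sum over $k\ne l$ is at most, in absolute value,
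$$
\Big(\sum_{k,l}\mathbb E\|\bar F_kJ_{kl}\|_F^2\Big)^{1/2}\Big(\sum_{k,l}\mathbb E\|\bar F_lH_{lk}\|_F^2\Big)^{1/2}=\sqrt{\operatorname{tr}(J^2\bar M)\operatorname{tr}(H^2\bar M)}\le\frac{\operatorname{tr}(H^2\bar M)}{1-h}.
$$
Substituting in (S4) gives, for all $H$ as in Step 2 and with the same $B$ and $\bar M$,
$$
0\le u(\Gamma+\lambda H)\le a-\tfrac12\operatorname{tr}(HB)+\frac{\frac12\operatorname{tr}(H^2B)+\operatorname{tr}(H^2\bar M)}{1-h}. \tag{S5}
$$

**Step 6: Proof of Theorem 3.4.** Take $\Gamma=\Sigma$ and $\mathsf Q=\mathsf J_\Sigma$. Then $a=0$ and $\mathsf Q_0=\mathsf R_0$. Applying (S3) with all but one subspace equal to $\{0\}$ gives $\operatorname{tr}(p_VM_k)\le2L(V)$.

For $k\ne l$, conditional independence under $\mathsf Q_0$ gives $B_{kl}=\mathbb E\,\Xi_k^\top\Xi_l$, and this vanishes under $\mathsf R_0$. Hence $\operatorname{tr}(HB)=0$ and $B+\bar M=M$. Taking $H=\Delta/\lambda$ in (S5) proves the divergence bound.

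In a one-round protocol, $\nu_k^\omega$ is the conditional law of $\Xi_k$ given $W_k$, $U_0$ and the message of site $k$. The joint law of these four objects depends on $\Sigma$ only through $\Sigma_{kk}$. So does $M_k$. This proves Theorem 3.4.

**Step 7: One cross-site step.** Now assume (B1) at $\Sigma$, and return to general $\Gamma$ and $\mathsf Q$. For any symmetric $H'$ with zero diagonal blocks and $\|H'\|_2\le1/2$, the right side of (S5) is nonnegative. Hence
$$
\operatorname{tr}(H'B)\le2a+2\operatorname{tr}(H'^2B)+4\operatorname{tr}(H'^2M). \tag{S6}
$$
Fix $H$ with $h\le1/4$. Put $b=\operatorname{tr}(H^2B)$, $x=\operatorname{tr}(H^2M)$ and $H_\circ=(H^2)^{\rm loc}$. Then $0\preceq H_\circ\preceq h^2I$ and $\operatorname{tr}(H_\circ B)\le\operatorname{tr}(H_\circ M)=x$.

Apply (S6) to $H'=H^2-H_\circ$. This matrix has norm at most $h^2$ and satisfies $H'^2\preceq2H^4+2H_\circ^2\preceq\frac18(H^2+H_\circ)$. We obtain
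$$
b-x\le2a+\tfrac14(b+x)+x,\qquad\text{so}\qquad b\le3a+3x .
$$
Next, (S6) with $H'=-H$ gives $-\frac12\operatorname{tr}(HB)\le a+b+2x$. By (S5),
$$
u(\Gamma+\lambda H)\le2a+2b+4x\le8a+10x .
$$
To bound $x$, let $V_k(\tau)$ be spanned by the eigenvectors of the $k$th block of $H_\circ$ with eigenvalue greater than $\tau$. By (S3) and (B1),
$$
x=\int_0^{h^2}\sum_k\operatorname{tr}(p_{V_k(\tau)}M_k)\,d\tau\le2h^2a+2m\operatorname{tr}H_\circ\le\frac a8+2m\|H\|_F^2 .
$$
Taking the infimum over $\mathsf Q$ gives
$$
u(\Gamma+\lambda H)\le10\,u(\Gamma)+20\,m\|H\|_F^2. \tag{S7}
$$

**Step 8: One unrestricted step.** Let $\Gamma\succeq\lambda I$ and $\|\Gamma'-\Gamma\|_2\le\lambda/4$. By the variational formula for the divergence,
$$
\mathrm{KL}(\mathsf Q,\mathsf J_{\Gamma'})=\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma)+\mathbb E_{\mathsf Q}\log\frac{d\gamma_\Gamma}{d\gamma_{\Gamma'}}\le2\,\mathrm{KL}(\mathsf Q,\mathsf J_\Gamma)+\log\int\frac{d\gamma_\Gamma}{d\gamma_{\Gamma'}}\,d\gamma_\Gamma .
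$$
Let $\delta_i\in[-1/4,1/4]$ be the eigenvalues of $\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}$. The last term equals $\frac n2\sum_i\log\{1+\delta_i^2/(1+2\delta_i)\}$, which is at most $n\sum_i\delta_i^2$. Hence
$$
u(\Gamma')\le2u(\Gamma)+n\|\Gamma'-\Gamma\|_F^2/\lambda^2. \tag{S8}
$$

**Step 9: Proof of Theorem 3.5.** Put $\lambda=1/(2\kappa)$, $r=\lceil16\kappa^2\rceil$ and $\Gamma_i=\Sigma+i\Delta/r$. Each $\Gamma_i$ with $0\le i\le r$ satisfies $\Gamma_i\succeq2\lambda I$. Both $\Delta^{\rm cr}/r$ and $\Delta^{\rm loc}/r$ have operator norm at most $2\kappa/r\le\lambda/4$.

Add the first by (S7) and then the second by (S8). Since $r\lambda\ge8$,
$$
u(\Gamma_{i+1})\le20\,u(\Gamma_i)+m\|\Delta^{\rm cr}\|_F^2+n\|\Delta^{\rm loc}\|_F^2 .
$$
Iterating from $u(\Gamma_0)=0$ proves the theorem. $\blacksquare$

### Proof of Theorem 3.6 and Corollary 3.7

The argument follows the local entropy method of Le Cam (1973) and Birgé (1983). The positive constants $c,c'$ depend only on $\kappa$ and may change between lines.

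Fix $\Sigma\in\Theta$ and choose $\Sigma^\circ\in\mathcal N$ within $2\varepsilon$ of it. List the points of $\mathcal N$ farther than $2\varepsilon$ from $\Sigma$ as $\Gamma_1,\Gamma_2,\dots$, at distances $r_1\le r_2\le\cdots$.

**Step 1: A successful protocol limits the size of the model.** The events $\mathcal A_j=\{\|\widehat\Sigma-\Gamma_j\|_F\le\varepsilon\}$ are disjoint from each other and from $\{\|\widehat\Sigma-\Sigma\|_F\le\varepsilon\}$. By (5), for each $i$ there is $j\le i$ with $\mathsf P_\Sigma(\mathcal A_j)\le1/(4i)$, while $\mathsf P_{\Gamma_j}(\mathcal A_j)\ge3/4$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Theorem 3.5 gives
$$
A_\kappa mr_i^2\ge\mathrm{KL}(\mathsf P_{\Gamma_j},\mathsf P_\Sigma)\ge\mathrm{kl}\big(\tfrac34,\tfrac1{4i}\big)\ge\tfrac12\log(2i).
$$
Consequently, whenever $\beta=cN/(2A_\kappa m)\ge2$,
$$
\sum_ie^{-cNr_i^2}\le\sum_{i\ge1}(2i)^{-\beta}\le2^{-\beta/2}. \tag{S9}
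$$

**Step 2: The estimator.** Bernstein's inequality for weighted sums of chi-squared variables gives, for every matrix $A$ and $t>0$,
$$
\mathbb P\big(\langle A,\widehat S-\Sigma\rangle\ge t\big)\le\exp\{-cN\min(t^2/\|A\|_F^2,\ t/\|A\|_2)\}. \tag{S10}
$$
If $\widetilde\Sigma=\Gamma_i$ and $r_i>3\varepsilon$, then
$$
2\langle\Gamma_i-\Sigma^\circ,\widehat S-\Sigma\rangle\ge r_i^2-4\varepsilon^2\ge5r_i^2/9 .
$$
Here $\|\Gamma_i-\Sigma^\circ\|_F\le2r_i$ and $\|\Gamma_i-\Sigma^\circ\|_2\le\kappa$. By (S10), this event has probability at most $e^{-cNr_i^2}$. Summing with (S9) proves the first bound.

**Step 3: The posterior.** Let $f_\Gamma$ be the density of $S$ under $\Gamma$, and let $v_j\in[1/(1+\kappa),1+\kappa]$ be the eigenvalues of $(\Gamma+I)^{-1}(\Sigma+I)$. For $|t|\le1/(2\kappa)$,
$$
\log\mathbb E_\Sigma(f_\Gamma/f_\Sigma)^t=\frac N2\sum_j\big\{t\log v_j-\log(1+t(v_j-1))\big\}.
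$$
Put $\alpha=1/(4\kappa)$. Each summand is at most $-c(v_j-1)^2$ when $t=2\alpha$, and at most $c'(v_j-1)^2$ when $t=-2\alpha$. Also, $\sum_j(v_j-1)^2$ is comparable to $\|\Gamma-\Sigma\|_F^2$.

We have $\Pi(\{\Gamma_i\}\mid S)\le\min(1,f_{\Gamma_i}/f_{\Sigma^\circ})\le(f_{\Gamma_i}/f_{\Sigma^\circ})^\alpha$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\Sigma\Pi(\{\Gamma_i\}\mid S)\le\exp(-cNr_i^2+c'N\varepsilon^2).
$$
This is at most $e^{-cNr_i^2/2}$ when $r_i>c_3\varepsilon$ and $c_3\ge2$ is large enough. Now (S9) proves the second bound.

**Step 4: The corollary.** From $N$ pooled rows we can simulate an $N$-row sketch by adding noise. Steps 1 and 2 with $N=\lceil cm\rceil$ therefore give the first inequality.

For the second, suppose that $n^*(\varepsilon)\ge1$, since otherwise no data are needed. The divergence of $n^*(\varepsilon)$ pooled rows is at most $c\,n^*(\varepsilon)\|\Gamma-\Sigma\|_F^2$. Step 1 thus applies with $n^*(\varepsilon)$ in place of $m$. By Step 2, a sketch with $\lceil c'n^*(\varepsilon)\rceil$ rows attains accuracy $3\varepsilon$ with probability at least $3/4$. Lemma 3.1 bounds its leakage. $\blacksquare$

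### Proof of Theorem 3.8

All constants in this proof are absolute.

**Step 1: Upper bound.** Under Assumption 3, the joint covariance satisfies $\Sigma\preceq6I$. Since $\frac12\log7<1$, Lemma 3.1 shows that the $m$-row sketch satisfies (B1).

Put $\mathcal E=\widehat S-\Sigma$ and $\Lambda=\widehat{\mathbf C}-\mathbf C$. Comparing (4) at $\widehat{\mathbf C}$ and at $\mathbf C$ gives
$$
\tfrac12\|\Lambda\|_F^2\le\operatorname{tr}(\Lambda^\top\Sigma_X\Lambda)\le2\langle\Lambda,\mathcal E_{XY}\rangle-2\langle\Lambda\mathbf C^\top,\mathcal E_{XX}\rangle-\langle\Lambda\Lambda^\top,\mathcal E_{XX}\rangle .
$$
Let $\zeta$ be the supremum of $\langle A,\mathcal E\rangle$ over matrices $A$ with $\|A\|_F=1$ and rank at most $2R$, supported on the rows and columns of at most $2s$ features and the $Q$ responses. Since $\|\mathbf C\|_2\le1$ and $\|\Lambda\|_2\le2$, the right side is at most $6\zeta\|\Lambda\|_F$. Thus $\|\Lambda\|_F\le12\zeta$.

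There are at most $(eP/s)^{2s}$ maximal supports. The $p\times p$ matrices of rank at most $r$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(2p+1)r}$ (Candès and Plan, 2011, Lemma 3.1). The difference of two such matrices splits into two orthogonal matrices of rank at most $r$. Hence $\zeta$ is at most twice a maximum over $e^{c\Psi}$ fixed matrices.

A union bound in (S10), followed by integration of the tail, gives $\mathbb E\zeta^2\le c'\{\Psi/m+(\Psi/m)^2\}\le2c'\Psi/m$.

**Step 2: A submodel.** For $\|\mathbf C\|_F\le1/4$, take $\Sigma_X=I$ and $\Sigma_E=I-\mathbf C^\top\mathbf C$. The joint covariance is
$$
\begin{pmatrix}I&\mathbf C\\\mathbf C^\top&I\end{pmatrix}\succeq\tfrac12I,
$$
and its diagonal site blocks are identity matrices. Write $\mathsf P_{\mathbf C}$ for the transcript law and $M(\mathbf C)$ for the matrix in Theorem 3.4 with $\lambda=1/2$.

Suppose that $\mathbf C'$ differs from $\mathbf C$ by $\pm\rho$ in the single entry $(j,q)$, where $\rho\le1/4$. Then
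$$
\mathrm{KL}(\mathsf P_{\mathbf C},\mathsf P_{\mathbf C'})\le8\rho^2\{M_{jj}(\mathbf C)+M_{qq}(\mathbf C)\}, \tag{S11}
$$
where the subscripts now refer to feature $j$ and response $q$.

In case (a), every diagonal entry of $M(\mathbf C)$ is at most $2m$. In case (b), $M$ does not depend on $\mathbf C$. Its diagonal sums to at most $2mP$ over the features and to at most $2mQ$ over the responses. In both cases, there are $P'\ge P/2$ features and $Q'\ge Q/2$ responses whose diagonal entries are at most $4m$ throughout the submodel. Step 3 uses only these variables.

**Step 3: Lower bounds in (a) and (b).** Take $b$ disjoint groups of $g$ entries each. Independently in each group, choose one entry uniformly and set it to $\pm\rho$ with a uniform sign. All other entries are zero. Put $\rho^2=\log(2g)/(400m)$.

Fix one group and condition on the others. By (S11), each of its $2g$ hypotheses has divergence at most $64m\rho^2<\frac16\log(2g)$ from the law obtained by setting the group to zero. If a test identified the hypothesis with average probability at least $3/4$, data processing and convexity would make the average divergence at least
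$$
\mathrm{kl}\big(\tfrac34,\tfrac1{2g}\big)\ge\tfrac16\log(2g).
$$
Thus the hypothesis nearest to any estimator is wrong with probability at least $1/4$. When it is wrong, the squared error on the group is at least $\rho^2/2$. The Bayes risk is therefore at least $b\log(2g)/(3200m)$.

Put $s'=\lceil s/2\rceil$ and $R'=\lceil R/2\rceil$. We use three choices of groups:

1. the single entries of an $s'\times R'$ submatrix;
2. the single entries of an $R'\times Q'$ submatrix;
3. $s'$ groups of size $\lfloor P'/s'\rfloor$ within one column.

Each choice respects the rank and sparsity constraints, and has $\|\mathbf C\|_F^2=b\rho^2\le1/16$ because $m\ge\Psi$. The three bounds have orders $Rs/m$, $RQ/m$ and $s\log(eP/s)/m$. Their maximum has order $\Psi/m$.

**Step 4: Lower bound in (c).** Condition (B3) implies (B2) with budget $md$. Step 3 did not use $m\le n$, so it gives a lower bound of order $\Psi/(md)$.

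For the other term we use an averaging argument from adaptive sensing (Arias-Castro, Candès and Davenport, 2013). In one column, take $s$ disjoint groups $\mathcal G_i$ of size $g=\lfloor P/s\rfloor\ge P/(2s)$. Independently, each group is zero with probability $1/2$, and otherwise has one uniformly chosen entry equal to $\rho=(160mQ)^{-1/2}$.

Let $\mathbf C^{(i)}$ be $\mathbf C$ with group $i$ set to zero. It has the law of $\mathbf C$ conditioned on an event of probability $1/2$. Therefore
$$
\sum_i\mathbb E\sum_{j\in\mathcal G_i}M_{jj}(\mathbf C^{(i)})\le2\,\mathbb E\sum_{j=1}^PM_{jj}(\mathbf C)\le4mP,
$$
and also $M_{qq}\le2mQ$. Apply (S11) at $\mathbf C^{(i)}$, against the alternative that adds $\rho$ at $j\in\mathcal G_i$. Averaged over $i$, $j$ and the other groups, the divergence is at most $8\rho^2(8m+2mQ)\le1/2$.

By Pinsker's inequality and convexity, tests of whether the groups are zero have average error probability at least $1/4$. Given any estimator, declare a group zero when the estimator has norm less than $\rho/2$ on it. Each error then costs at least $\rho^2/4$. The Bayes risk is at least $s\rho^2/16$, which has order $s/(mQ)$.

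This construction and the third choice in Step 3 have only one nonzero column, so their $\Sigma_E$ is diagonal. This justifies the remark on bounded $Q$. $\blacksquare$

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.

Auddy, A., Cai, T. T. and Chakraborty, A. (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Bunea, F., She, Y. and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.

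Chen, Z. and Zhang, W. (2026). Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.

Fontbona, J., Guérin, H. and Méléard, S. (2010). Measurability of optimal transportation and strong coupling of martingale measures. *Electron. Commun. Probab.* 15.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC*; arXiv:1901.09100.

Halverson, B., Guha, S., Bernard, J. and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

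McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Rioul, O. (2017). Yet another proof of the entropy power inequality. *IEEE Trans. Inform. Theory* 63.

She, Y. (2017). Selective factor extraction in high dimensions. *Biometrika* 104.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Zhou, S., Lafferty, J. and Wasserman, L. (2009). Compressed and privacy-sensitive sparse regression. *IEEE Trans. Inform. Theory* 55.
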